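\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,cite,times}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\begin{document}

\title{\huge A Short Regret Analysis for Bandits\\ with Unknown Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the multi-armed bandit (MAB) problem in which losses are reported late and without a time stamp. For $K$ arms, $T$ slots, delays at most $\bar d$, and total delay $D$, the main theorem of Li, Chen, and Giannakis bounds the regret of their DEXP3 algorithm by ${\cal O}\big(\sqrt{(T+D)\bar dK(1+\ln K)}\big)$. A self-contained proof of about one page is given here, for the same algorithm and the same parameters. It rests on one lower bound for the factor by which an update changes a probability. That bound is multiplied once over the whole horizon, and once over the period during which a report is pending. The argument also covers adaptive losses and delays, and allows $T+D$ to be replaced by $T$. For completeness, the companion ${\cal O}\big(\sqrt{K(T+D)}\big)$ guarantee for bandit convex optimization (BCO) is derived as well.
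\end{abstract}

\section{Introduction}

Learning from bandit feedback usually relies on importance weighting, in which an observed loss is divided by the probability of the action that produced it \cite{auer2002}. When a report arrives late and does not say when it was generated, the learner cannot tell which of its past probabilities to use. The DEXP3 algorithm of Li, Chen, and Giannakis \cite{li2019} divides by the \emph{current} probability instead, clips the quotient, and keeps all probabilities above a floor.

Each of these three devices complicates the analysis. The proof in \cite{li2019} moves to a virtual time axis, bounds probability ratios from above and from below, establishes a second-order regret inequality on the virtual axis, and then undoes the delay and the clipping in separate steps. It takes six lemmas and a long final computation.

A more direct route starts from the probability mass that an update removes from the reported arm. Because DEXP3 divides by the current probability, this mass is about the learning rate times the loss actually incurred. Renormalization hands the mass back to all arms, so its total is controlled by the probability of any one comparator arm. The errors in this picture are bounded by nearby loss estimates, each of which has mean at most $3K$.

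\subsection{Related works}
Earlier results are grouped according to whether a report can be matched to its slot.

\textbf{Delayed bandits with time stamps.} Multiplicative stability of exponential weights is used for fixed delays in \cite{cesa2016} and for variable delays in \cite{thune2019}. The closest technique is that of Gy\"orgy and Joulani \cite{gyorgy2021}. Their short analysis of delayed EXP3 needs only a \emph{lower} bound on probability ratios, linearized through $e^{-x}\ge 1-x$, and that idea is adopted here. Their estimator uses the probability at the time of play, so their theorem does not cover DEXP3, whose estimates can be biased in either direction. Other borrowed ingredients are the classical telescoping of exponential weights \cite{auer2002}, and the fact that at most $2\bar d$ updates occur while a report is pending \cite{li2019,thune2019}. Charging a bias to a multiple of the estimate itself, as done below for clipping, parallels the analysis of implicit exploration \cite{neu2015}.

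\textbf{Delayed learning without time stamps.} We know of no proof of the DEXP3 guarantee other than the one in \cite{li2019}; a multiple-play variant of the problem is treated in \cite{odeyomi2020}. A different algorithm, designed for composite anonymous feedback, attains ${\cal O}\big(\sqrt{\bar dKT\ln K}\big)$ \cite{cesa2018}, and it is observed in \cite{thune2019} that this improves on the bound of \cite{li2019}. The $D$-free rate below is therefore not new for the problem itself. On the convex side, delayed gradient descent is analyzed in \cite{quanrud2015,joulani2016}, and the $(K+1)$-point gradient estimator in \cite{agarwal2010}.

\subsection{Contributions}

\textbf{c1)} Theorem 1 of \cite{li2019} is proved from two elementary lemmas, without invoking any outside result.\footnote{Statements and numbering refer to the arXiv version of \cite{li2019} whose Theorem 1 displays $\bar d$. The abstract of the proceedings version writes $\tilde{\cal O}\big(\sqrt{K(T+D)}\big)$, which is the same rate for fixed $\bar d$. No bound uniform in $\bar d$ is claimed here.} The proof needs no virtual slots, no upper bound on the growth of a probability, and no counting identity for $D$. It also avoids an invalid step in the original argument (Remark~\ref{rem.gap}).

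\textbf{c2)} The same proof gives explicit constants, tolerates adaptive losses and delays, and shows that DEXP3 needs neither knowledge of $D$ nor the probability floor.

\textbf{c3)} Theorem 2 of \cite{li2019}, on delayed bandit gradient descent (DBGD), is given a brief proof too. This part combines the standard arguments of \cite{zinkevich2003,agarwal2010,quanrud2015,joulani2016}, and no new idea is claimed for it.

\textbf{Notational conventions.} Vectors are set in bold, and $p(k)$ is entry $k$ of $\bm p$. The symbols $\mathds{1}(\cdot)$, $\|\cdot\|$, $\bm e_k$, and $\Pi$ denote an indicator, the Euclidean norm, the $k$th basis vector, and Euclidean projection. Slot indices range over $\{1,\dots,T\}$.

\section{Problem statements}

\subsection{MAB and BCO}

\textbf{Non-stochastic MAB.} In slot $t$, nature fixes a loss vector $\bm l_t\in\mathbb R^K$, and the learner draws an arm $a_t$ from a distribution $\bm p_t$. Let ${\cal F}_t$ be the $\sigma$-field of everything determined before this draw, including $\bm l_t$, $\bm p_t$, and all earlier draws. Thus $\Pr(a_t=k\mid{\cal F}_t)=p_t(k)$. The regret is
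\begin{equation}\label{eq.reg}
{\rm Reg}_T^{\rm MAB}:=\max_k\ \mathbb E\sum_{t=1}^T\big(\bm p_t^\top\bm l_t-l_t(k)\big).
\end{equation}
For losses fixed in advance this is the regret of \cite{li2019}, since a linear function on the simplex is minimized at a vertex.

\textbf{BCO.} Here the learner plays a point $\bm x_t$ of a compact convex set ${\cal X}\subset\mathbb R^K$, incurs $f_t(\bm x_t)$, and queries $f_t$ at $K$ further points. With $\bm x^*$ minimizing $\sum_tf_t$ over ${\cal X}$, set ${\rm Reg}_T^{\rm BCO}:=\sum_t\big(f_t(\bm x_t)-f_t(\bm x^*)\big)$.

\subsection{Delayed MAB and BCO}

The report generated in slot $s$ is the pair $(a_s,l_s(a_s))$ in MAB, and the list of $K+1$ function values in BCO. It reaches the learner at the end of slot $s+d_s$, where $d_s\ge0$ is an integer, and it does not reveal $s$. Reports that arrive together are processed in an arbitrary order. As in \cite{li2019}, we take $s+d_s\le T$, because delivering all later reports at the end of slot $T$ changes no decision. Let $D:=\sum_s d_s$.

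Both algorithms perform one update per report. Throughout, \emph{update $s$} means the update that processes the report generated in slot $s$, whenever it takes place.

\section{DEXP3 for Delayed MAB}

DEXP3 \cite{li2019} has a learning rate $\eta$, a clipping level $\delta_1$, and a floor parameter $\delta_2$. It maintains a distribution $\bm p$, initially uniform, whose value at the start of slot $t$ is $\bm p_t$. For each report $(a,\ell)$ received at the end of slot $t$, it forms $\hat l(k)=\ell\,\mathds{1}(a=k)/p_t(k)$ and computes, for all $k$,
\begin{equation}\label{eq.dexp3}
\tilde w(k)=p(k)\,e^{-\eta\min\{\delta_1,\hat l(k)\}},\qquad
w(k)=\max\Big\{\frac{\tilde w(k)}{\sum_i\tilde w(i)},\frac{\delta_2}{K}\Big\},\qquad
p(k)\leftarrow\frac{w(k)}{\sum_i w(i)}.
\end{equation}
The denominator $p_t(k)$ stays fixed during slot $t$, while $\bm p$ changes with every report.

\section{DBGD for Delayed BCO}

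DBGD \cite{li2019} maintains a point $\bm x$, initially $\bm 0$, whose value at the start of slot $t$ is $\bm x_t$. For $\delta>0$ and $\alpha\in(0,1]$, update $s$ is
\begin{equation}\label{eq.dbgd}
\bm g_s=\sum_{k=1}^K\frac{f_s(\bm x_s+\delta\bm e_k)-f_s(\bm x_s)}{\delta}\,\bm e_k,\qquad
\bm x\leftarrow\Pi_{(1-\alpha){\cal X}}\big[\bm x-\eta\bm g_s\big].
\end{equation}
The choice in \cite{li2019} is $\alpha=\delta$. If ${\cal X}$ contains the ball of radius $\epsilon\ge\delta$ about the origin, then $\alpha=\delta/\epsilon$ keeps every query inside ${\cal X}$. The analysis covers both choices.

\section{A Direct Approach to Regret Analysis}

\subsection{Regret analysis of DEXP3}

The hypotheses are those of \cite{li2019}, whose proof also takes the losses to be nonnegative.

\begin{assumption}\label{as.1}
Every loss $l_t(k)$ lies in $[0,1]$.
\end{assumption}
\begin{assumption}\label{as.2}
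No delay exceeds the integer $\bar d\ge1$.
\end{assumption}

Let $\eta,\delta_1>0$ and $\delta_2\ge0$. Arm $a_s$ has probability $p_s(a_s)$ when it is drawn. Write $q_s:=p_{s+d_s}(a_s)$ for its probability at the start of the slot in which the report arrives, and $r_s$ for its probability just before update $s$. Define
\[
\ell_s:=l_s(a_s),\qquad c_s:=\min\{\delta_1,\ell_s/q_s\},\qquad m_s:=r_s\big(1-e^{-\eta c_s}\big)\ge0.
\]
These are the incurred loss, its clipped estimate, and the mass removed by the first step of \eqref{eq.dexp3}. The next lemma is all that is needed about the update rule. In particular, it shows that all probabilities stay positive.

\begin{lemma}\label{lem.step}
Update $s$ multiplies the probability of each arm $k$ by at least
\[
\exp\big(m_s-\eta c_s\mathds{1}(a_s=k)-\delta_2\big).
\]
\end{lemma}
\begin{proof}
Given in Sec.~\ref{pf.step}.
\end{proof}

The whole effect of the delays on report $s$ is measured by the scalar
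\begin{equation}\label{eq.X}
X_s:=\sum_{j:\ 0<|j-s|\le\bar d}(\eta c_j+\delta_2).
\end{equation}
Its index set is deterministic and omits $s$, which will make expectations easy to take.

\begin{lemma}\label{lem.window}
Let Assumptions \ref{as.1} and \ref{as.2} hold, and let $\eta\delta_1+\delta_2\le1/(2\bar d)$. Then, for every $s$ and on every sample path,
\begin{align}
c_s&\le(1+2X_s)\frac{\ell_s}{p_s(a_s)}\le\frac{3}{p_s(a_s)},\label{eq.c}\\
\ell_s&\le\frac{m_s}{\eta}+X_s+\Big(\eta+\frac1{\delta_1}\Big)c_s.\label{eq.l}
\end{align}
\end{lemma}
\begin{proof}
Given in Sec.~\ref{pf.window}.
\end{proof}

By \eqref{eq.l}, the removed mass accounts for the learner's loss. By Lemma \ref{lem.step}, the total removed mass is controlled by the estimated loss of the comparator. By \eqref{eq.c}, that estimate is not much larger than the unbiased one. Chaining the three statements gives the main result.

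\begin{theorem}\label{thm.mab}
Under Assumptions \ref{as.1} and \ref{as.2}, run DEXP3 with constants $\eta>0$, $0\le\delta_2\le1/T$, and $\delta_1=\frac{1}{2\eta\bar d}-\frac{\delta_2}{\eta}$. Then
\begin{equation}\label{eq.main}
{\rm Reg}_T^{\rm MAB}\le\frac{1+\ln K}{\eta}+33\,\eta\bar dKT+6\min\{\bar d,T\}.
\end{equation}
In particular, the parameters of \cite[Theorem 1]{li2019}, namely $\delta_2=\frac1{T+D}$ and $\eta=\Theta\Big(\sqrt{\frac{1+\ln K}{\bar dK(T+D)}}\Big)$, give\footnote{The order of $\eta$ is written with ${\cal O}$ in \cite{li2019}. It has to be read as $\Theta$, since the algorithm stops learning as $\eta\to0$.}
\begin{equation}\label{eq.rate}
{\rm Reg}_T^{\rm MAB}={\cal O}\Big(\sqrt{(T+D)\bar dK(1+\ln K)}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Given in Sec.~\ref{pf.mab}.
\end{proof}

Since $D$ does not appear in \eqref{eq.main}, tuning $\eta$ with $T$ in place of $T+D$ yields ${\cal O}\big(\sqrt{T\bar dK(1+\ln K)}\big)$, even with $\delta_2=0$. Moreover, the delays enter only through the pathwise Lemma \ref{lem.window}. They may therefore depend on the arms drawn and the losses incurred.

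\begin{remark}\label{rem.gap}
With $\rho(k):=p_{t+d_t}(k)/p_t(k)$ and a comparator distribution $\bm u$, the first display in \cite[Sec.~B.4]{li2019} asserts that
\[
\sum_k\big(p_t(k)-u(k)\big)l_t(k)\le\Big(\max_k\rho(k)\Big)\sum_k\big(p_t(k)-u(k)\big)\frac{l_t(k)}{\rho(k)}.
\]
The summands have both signs, and the inequality can fail. For $\bm p_t=(\frac12,\frac12)$, $\bm u=(1,0)$, $\bm l_t=(1,1)$, and $\rho(1)<1<\rho(2)$, the left side is zero and the right side is negative. The step overlooks that the comparator's loss may be overestimated. In the present proof, the factor $1+2X_s$ in \eqref{eq.c} accounts for this.
\end{remark}

\subsection{Regret analysis of DBGD}

\begin{assumption}\label{as.3}
Each $f_t$ is convex, $L$-Lipschitz, and $\beta$-smooth on a convex set containing ${\cal X}$ and the query points.
\end{assumption}
\begin{assumption}\label{as.4}
The set ${\cal X}$ has diameter $R$ and contains a ball about the origin.
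\end{assumption}

No bound on individual delays is assumed here, so the window in \eqref{eq.X} is replaced by a known exact count \cite{joulani2016,li2019}.

\begin{lemma}\label{lem.count}
Let $n_s$ be the number of updates performed after the start of slot $s$ and before update $s$. Then $\sum_sn_s=D$.
\end{lemma}
\begin{proof}
Given in Sec.~\ref{pf.count}.
\end{proof}

\begin{theorem}\label{thm.bco}
Under Assumptions \ref{as.3} and \ref{as.4}, DBGD with any $\eta>0$ satisfies
\begin{equation}\label{eq.bco}
{\rm Reg}_T^{\rm BCO}\le\frac{R^2}{2\eta}+\eta L^2\Big(\frac{KT}{2}+\sqrt K D\Big)+RT\Big(\alpha L+\frac{\beta\delta\sqrt K}{2}\Big).
\end{equation}
For fixed $L,\beta,R$, this is ${\cal O}\big(\sqrt{K(T+D)}\big)$ when $\alpha,\delta={\cal O}\big(1/(T+D)\big)$ and $\eta=\Theta\big(1/\sqrt{K(T+D)}\big)$.
\end{theorem}
\begin{proof}
Given in Sec.~\ref{pf.bco}.
\end{proof}

If the learner is charged the average loss over its $K+1$ points, the Lipschitz condition adds at most $\delta LT$ to \eqref{eq.bco}. This recovers \cite[Corollary 1]{li2019}.

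\section{Conclusions}

The regret guarantee of DEXP3 was obtained by multiplying a single one-step inequality over two ranges of updates and taking expectations once, at the end. The algorithm and its parameters were left unchanged. The resulting bound is free of the total delay and remains valid against adaptive losses and delays.

\clearpage
\appendix
\begin{center}
{\large\bf Supplement to ``A Short Regret Analysis for Bandits with Unknown Delays''}
\end{center}

\section{Proofs for DEXP3}

\subsection{Proof of Lemma \ref{lem.step}}\label{pf.step}

The first step of \eqref{eq.dexp3} multiplies $p(k)$ by $e^{-\eta c_s\mathds{1}(a_s=k)}$, and the maximum can only increase an entry. The two normalizations divide by $\sum_i\tilde w(i)=1-m_s\le e^{-m_s}$ and by $\sum_iw(i)\le1+\delta_2\le e^{\delta_2}$. \qed

\subsection{Proof of Lemma \ref{lem.window}}\label{pf.window}

The sum \eqref{eq.X} has at most $2\bar d$ terms, each at most $\eta\delta_1+\delta_2$, so $0\le X_s\le1$. If update $j$ is performed after the start of slot $s$ and before update $s$, then $j\ne s$ and $s\le j+d_j\le s+d_s$. Hence $0<|j-s|\le\bar d$. By Lemma \ref{lem.step}, this update multiplies the probability of $a_s$ by at least $e^{-\eta c_j-\delta_2}$. Only such updates separate $p_s(a_s)$ from $q_s$, and $q_s$ from $r_s$, so
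\begin{equation}\label{eq.drift}
q_s\ge e^{-X_s}p_s(a_s),\qquad r_s\ge e^{-X_s}q_s.
\end{equation}
The first of these gives \eqref{eq.c}, because $c_s\le\ell_s/q_s$ and $e^x\le1+2x$ on $[0,1]$. The second, together with $1-e^{-x}\ge xe^{-x}$, $e^{-x}\ge1-x$, and $0\le q_sc_s\le1$, gives
\[
\frac{m_s}{\eta}\ \ge\ r_sc_s\,e^{-\eta c_s}\ \ge\ q_sc_s\,e^{-X_s-\eta c_s}\ \ge\ q_sc_s-X_s-\eta c_s .
\]
Finally, either $q_sc_s=\ell_s$ or $c_s=\delta_1$. Since $\ell_s\le1$, in both cases $q_sc_s\ge\ell_s-c_s/\delta_1$. This proves \eqref{eq.l}. \qed

\subsection{Proof of Theorem \ref{thm.mab}}\label{pf.mab}

If $T<4\bar d$, then \eqref{eq.main} follows from ${\rm Reg}_T^{\rm MAB}\le T$. Let $T\ge4\bar d$. Then $\delta_2\le1/(4\bar d)$, so $\delta_1\ge1/(4\eta\bar d)>0$ and $\eta+1/\delta_1\le5\eta\bar d$.

Fix an arm $k$. Its probability starts at $1/K$ and is at most $1$ after all $T$ updates. Multiplying the factors in Lemma \ref{lem.step}, taking logarithms, and using $T\delta_2\le1$ yields
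\[
\sum_s\frac{m_s}{\eta}\le\frac{1+\ln K}{\eta}+\sum_sc_s\mathds{1}(a_s=k).
\]
Put $I_s:=\mathds{1}(a_s=k)/p_s(k)$. By \eqref{eq.c}, $c_s\mathds{1}(a_s=k)\le l_s(k)I_s+2I_sX_s$. Using this on the right and \eqref{eq.l} on the left gives
\begin{equation}\label{eq.path}
\sum_s\big(\ell_s-l_s(k)I_s\big)\le\frac{1+\ln K}{\eta}+\sum_s\Big((1+2I_s)X_s+5\eta\bar d\,c_s\Big).
\end{equation}

Given ${\cal F}_s$, the variables $\ell_s$, $I_s$, and $1/p_s(a_s)$ have means $\bm p_s^\top\bm l_s$, $1$, and $K$. The expectation of the left side of \eqref{eq.path} is thus the regret against arm $k$. Also, for $j\ne s$,
\[
\mathbb E\Big[(1+2I_s)\cdot\frac1{p_j(a_j)}\Big]=3K,
\]
because given ${\cal F}_{\max\{j,s\}}$ the earlier factor is known and the later one has a constant mean. Since $c_j\le3/p_j(a_j)$ for every $j$ by \eqref{eq.c}, it follows that
\[
\mathbb E\big[(1+2I_s)X_s\big]\le2\bar d\,(9\eta K+3\delta_2),\qquad \mathbb E[c_s]\le3K.
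\]
The last sum in \eqref{eq.path} therefore has expectation at most $33\eta\bar dKT+6\bar dT\delta_2\le33\eta\bar dKT+6\bar d$, which proves \eqref{eq.main}. For \eqref{eq.rate}, substitute $\eta$ and use $T\le T+D$ and $\min\{\bar d,T\}\le\sqrt{\bar dT}$. \qed

\section{Proofs for DBGD}

\subsection{Proof of Lemma \ref{lem.count}}\label{pf.count}

Let $b_s$ be the number of updates completed before slot $s$ starts. Update $s$ has exactly $b_s+n_s$ predecessors, so these numbers are a permutation of $0,\dots,T-1$. Hence
\[
\sum_sn_s=\sum_s(s-1-b_s)=\sum_s\big|\{j:\ j<s\le j+d_j\}\big|=\sum_jd_j=D,
\]
as claimed. \qed

\subsection{Proof of Theorem \ref{thm.bco}}\label{pf.bco}

Write $\bm\nabla_s:=\nabla f_s(\bm x_s)$. Since $\bm x_s\in(1-\alpha){\cal X}$ is interior to ${\cal X}$, we have $\|\bm\nabla_s\|\le L$. By Assumption \ref{as.3}, each difference quotient in \eqref{eq.dbgd} has magnitude at most $L$ and is within $\beta\delta/2$ of the corresponding partial derivative. Thus $\|\bm g_s\|\le\sqrt KL$ and $\|\bm g_s-\bm\nabla_s\|\le\beta\delta\sqrt K/2$.

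Let $\bm u:=(1-\alpha)\bm x^*$, and let $\bm z_s$ and $\bm z_s^+$ be the iterates just before and just after update $s$. Projection is nonexpansive, so
\[
\|\bm z_s^+-\bm u\|^2\le\|\bm z_s-\bm u\|^2-2\eta\,\bm g_s^\top(\bm z_s-\bm u)+\eta^2KL^2 .
\]
Summed in the order of execution, these inequalities telescope to
\begin{equation}\label{eq.ogd}
\sum_s\bm g_s^\top(\bm z_s-\bm u)\le\frac{R^2}{2\eta}+\frac{\eta KL^2T}{2}.
\end{equation}
Each update moves the iterate by at most $\eta\sqrt KL$, so $\|\bm x_s-\bm z_s\|\le\eta\sqrt KL\,n_s$. In addition, $\|\bm u-\bm x^*\|\le\alpha R$ and $\|\bm z_s-\bm u\|\le R$. The Lipschitz condition and convexity now give
\begin{align*}
f_s(\bm x_s)-f_s(\bm x^*)&\le\alpha LR+\bm\nabla_s^\top(\bm x_s-\bm u)\\
&=\alpha LR+\bm\nabla_s^\top(\bm x_s-\bm z_s)+(\bm\nabla_s-\bm g_s)^\top(\bm z_s-\bm u)+\bm g_s^\top(\bm z_s-\bm u)\\
&\le\alpha LR+\eta\sqrt KL^2n_s+\frac{\beta\delta\sqrt KR}{2}+\bm g_s^\top(\bm z_s-\bm u).
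\end{align*}
Summing over $s$ and applying \eqref{eq.ogd} and Lemma \ref{lem.count} proves \eqref{eq.bco}. \qed

\end{document}
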